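\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Convergence of Gradient Methods for Nonconvex-Nonconcave Minimax Problems under Pairwise and Joint Interaction Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interaction dominance guarantees convergence of the damped Extra-Gradient Method (EGM) on nonconvex-nonconcave minimax problems. It asks that every eigenvalue of two curvature matrices, one for each player, be positive at every point. For smooth unconstrained problems, we show that negative eigenvalues can be tolerated when positive ones at the same point offset them. The offending direction and the offending player may change from point to point.

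First, suppose that the two smallest normalized eigenvalues have a uniformly positive sum. We construct a hidden potential that decreases along damped EGM with suitable step-sizes, so the method cannot cycle. If the problem is also dissipative at infinity, the method finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations, and it converges linearly when the stationary points are nondegenerate. Second, suppose only that the two players' smallest normalized eigenvalues have a nonnegative sum, so that either player may be curved the wrong way in all directions. For dissipative problems, a recursive method then finds an $\epsilon$-stationary point with $(1/\epsilon)^{O(\log(1/\epsilon))}$ gradient evaluations. Neither bound depends on the dimension. Both classes contain problems with several stationary points that satisfy neither one-sided dominance nor any weak Minty condition.
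\end{abstract}

\section{Introduction}

Adversarial training, generative modeling and multi-agent learning all lead to problems of the form
\begin{equation}\label{problem}
\min_{x\in\R^n}\max_{y\in\R^m} L(x,y)
\end{equation}
in which $L$ is smooth but neither convex in $x$ nor concave in $y$. The usual goal is an $\epsilon$-stationary point, that is, a point $z=(x,y)$ at which the field $F=(\nabla_xL,-\nabla_yL)$ has norm at most $\epsilon$. In nonconvex minimization such a point is easy to reach because the objective decreases along the iterates. Problem \eqref{problem} comes with no such quantity, and first-order methods can cycle forever.

Three methods are standard. Gradient Descent-Ascent (GDA) moves along $-F(z_k)$. The Proximal Point Method (PPM) moves along $-F(z_k^+)$, where $z_k^+$ solves the implicit equation $z_k^+=z_k-sF(z_k^+)$. The Extra-Gradient Method (EGM) approximates $z_k^+$ by an explicit step. With a damping parameter $\lambda$, its update is
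\begin{equation}\label{egm}
z_{k+1}=z_k-\lambda s\,F\big(z_k-sF(z_k)\big).
\end{equation}

Grimmer, Lu, Worah and Mirrokni \cite{GLWM} attached to each player a matrix, $A(z)$ for $x$ and $B(z)$ for $y$, which adds the effect of the interaction between the players to that player's own curvature. They proved that damped PPM converges linearly when both matrices are uniformly positive definite, a property they called \emph{interaction dominance}. They also obtained a sublinear rate when only one of the two is. Hajizadeh, Lu and Grimmer \cite{HLG} carried the linear rate over to the explicit method \eqref{egm} and used a quadratic example to argue that dominance is essentially necessary. In that example, however, all eigenvalues of $A$ and $B$ are equal, so it cannot tell which of them must be positive.

In this paper we show that only certain \emph{sums} of eigenvalues matter, after a normalization given in Section \ref{sec:notation}. We consider two pointwise conditions.

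\emph{Pairwise dominance} asks that the two smallest eigenvalues of the two matrices together have a uniformly positive sum. One direction may then violate dominance at each point. Our main observation is that such a problem has a hidden potential. If $G(z)=F(z^+)$ denotes the proximal field, then there is a function $V$ with
\begin{equation}\label{hidden}
\nabla V(z)=\big(I+\Omega(z)\big)G(z),\qquad \Omega(z)\text{ skew-symmetric and uniformly bounded}.
\end{equation}
The algorithm never evaluates $V$, but with suitable step-sizes every damped step decreases it. For problems that are dissipative at infinity, this yields an $O(\epsilon^{-2})$ bound, and linear convergence when the stationary points are nondegenerate (Theorem \ref{thm:pair}).

\emph{Joint dominance} asks only that the smallest eigenvalue of one player and the smallest eigenvalue of the other have a nonnegative sum, possibly with a fixed weight. There is no limit on the number of bad directions. This class contains convex-concave, nonconvex-strongly-concave, two-sided dominant and one-sided dominant problems. It also contains problems in which the dominant player changes from region to region. For dissipative problems in this class we give a deterministic gradient method whose complexity is quasi-polynomial in $1/\epsilon$ and independent of the dimension (Theorem \ref{thm:joint}).

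Sections \ref{sec:lit} and \ref{sec:notation} review earlier work and state our assumptions. Section \ref{sec:prelim} collects facts about the saddle envelope, and Section \ref{sec:alg} describes the two algorithms. Section \ref{sec:main} states and proves the theorems, and ends with examples showing their scope and the tightness of the pairwise condition.

\subsection{Related Literature}\label{sec:lit}

Some structure is needed for \eqref{problem}. Bernasconi, Castiglioni, Celli and Hollender \cite{BCCH} proved that general smooth minimax problems on a $d$-dimensional box require $2^{d^{\Omega(1)}}$ queries at inverse-polynomial accuracy. The second-order method of Daskalakis et al.\ \cite{DGSZ} converges without any convexity, by a topological argument.

Much of the literature relaxes monotonicity of $F$. Nonnegative interaction dominance is equivalent to negative comonotonicity \cite{HLG}, under which Lee and Kim \cite{LK} obtained an $O(1/\epsilon)$ rate. Diakonikolas, Daskalakis and Jordan \cite{DDJ} introduced the weaker \emph{weak Minty} condition, which asks for a stationary point $z^*$ and a $\sigma\ge0$ such that
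\begin{equation}\label{minty}
\ip{F(z)}{z-z^*}\ge-\sigma\|F(z)\|^2\quad\text{for all }z.
\end{equation}
Alacaoglu, Kim and Wright \cite{AKW} extended the admissible parameter range in both settings up to the reciprocal of the smoothness constant. Other results assume a two-sided Polyak--\L{}ojasiewicz (P\L) inequality \cite{YKH}, or a uniformly nondegenerate Hessian \cite{ALW,SZZ}.

A second line of work treats the players asymmetrically. It assumes concavity in $y$ \cite{LJJ}, dominance of one fixed player \cite{GLWM}, or an inverse-Lipschitz condition near the maximizing player's stationary points \cite{DYZ}. Table \ref{table} lists representative results.

\begin{table}[ht]
\centering\small
\begin{tabular}{l||l|l}
Algorithm & Setting & Dependence on $\epsilon$\\ \hline
Damped EGM \cite{HLG} & Positive dominance & $O(\log(1/\epsilon))$\\
Damped PPM \cite{GLWM} & Dominance of one fixed player & $O(\epsilon^{-2})$\\
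Alternating GDA \cite{YKH} & Two-sided P\L & $O(\log(1/\epsilon))$\\
Inexact fixed-point iteration \cite{AKW} & Weak Minty & $\tilde O(\epsilon^{-2})$\\
Paired proximal descent \cite{SZZ} & Uniformly nondegenerate Hessian & $O(\log(1/\epsilon))$\\ \hline
Damped EGM (Theorem \ref{thm:pair}) & Pairwise dominance & $O(\epsilon^{-2})$\\
 & \quad with nondegenerate stationary points & $O(\log(1/\epsilon))$\\
Chained method (Theorem \ref{thm:joint}) & Joint dominance & $(1/\epsilon)^{O(\log(1/\epsilon))}$\\ \hline
\end{tabular}
\caption{Guarantees for finding an $\epsilon$-stationary point. Each result has its own restrictions on the parameters. The last three rows also assume dissipativity.}\label{table}
\end{table}

Our proofs draw on dynamical systems. The condition that any two eigenvalues of a symmetrized Jacobian have a sum of one sign is the higher-dimensional Bendixson criterion of Smith \cite{Smith} and Muldowney \cite{Mul}, now called $2$-contraction \cite{WKM}. Under it the flow shrinks areas, and bounded trajectories converge to equilibria \cite{Smith,LM}. This is the closest precedent for Theorem \ref{thm:pair}. Those convergence proofs use Pugh's closing lemma and give no rate. They also do not apply to discrete time, where area-contracting maps can have periodic orbits. Decompositions of the form \eqref{hidden} were proposed in physics by Ao \cite{Ao}. To our knowledge, the global existence of such a decomposition under area contraction, with a dimension-free bound on $\Omega$, is new.

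The proof of Theorem \ref{thm:joint} uses an invariant cone with a position-dependent rate, as in the work of Mallet-Paret and Sell on inertial manifolds \cite{MS}. It traps a long gradient trajectory in the manner of Conley \cite{Conley}, and it joins boundary value problems by a nonlinear form of Redheffer's composition of scattering maps \cite{Red}.

\subsection{Notations and Assumptions}\label{sec:notation}

We write $z=(x,y)\in\R^d$, where $d=n+m$ and $n,m\ge1$. With $J=\diag(I_n,-I_m)$ we have $F=J\nabla L$. Norms are Euclidean for vectors and spectral for matrices. We count gradient evaluations and assume exact arithmetic.

\begin{Ass}\label{ass}
The function $L$ is twice continuously differentiable on $\R^d$. At every point,
\[
\|\nabla^2L\|\le\beta,\qquad \nabla^2_{xx}L\succeq-\rho I,\qquad -\nabla^2_{yy}L\succeq-\rho I .
\]
The step-size $s\ge0$ satisfies $s\rho<1$.
\end{Ass}

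The map $I+sF$ is then $(1-s\rho)$-strongly monotone, so it is a $C^1$ diffeomorphism of $\R^d$. We put
\[
z^+=(I+sF)^{-1}(z),\qquad G(z)=F(z^+),
\]
so that $z^+=z-sG(z)$. Throughout, $\ell$ denotes a Lipschitz constant of $G$; Lemma \ref{lem:env} gives explicit values. The dominance matrices of \cite{GLWM} are
\begin{align*}
A&=\nabla^2_{xx}L+s\,\nabla^2_{xy}L\,(I-s\nabla^2_{yy}L)^{-1}\nabla^2_{yx}L,\\
B&=-\nabla^2_{yy}L+s\,\nabla^2_{yx}L\,(I+s\nabla^2_{xx}L)^{-1}\nabla^2_{xy}L .
\end{align*}
We normalize them as $\hat A=A(I+sA)^{-1}$ and $\hat B=B(I+sB)^{-1}$. This preserves the signs and the order of their eigenvalues. Let $a(z)$ and $b(z)$ be the smallest eigenvalues of $\hat A(z)$ and $\hat B(z)$. Let $\nu_1(z)\le\nu_2(z)$ be the two smallest eigenvalues of $\diag(\hat A(z),\hat B(z))$, counted with multiplicity. Positive interaction dominance, as assumed in \cite{HLG}, means that $\inf_z\nu_1(z)>0$.

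\begin{Def}
The function $L$ is \emph{$\alpha$-pairwise dominant}, for $\alpha>0$, if
\begin{equation}\label{pair}
\nu_1(z)+\nu_2(z)\ge2\alpha\quad\text{for all }z.
\end{equation}
It is \emph{jointly dominant with weight $r\ge1$} if
\begin{equation}\label{joint}
a(z)+r\,b(z)\ge0\quad\text{for all }z.
\end{equation}
\end{Def}

Positive dominance implies \eqref{pair}, which implies \eqref{joint} with $r=1$. One-sided dominance, $b\ge b_0>0$, implies \eqref{joint} with $r=\max\{1,\ell/b_0\}$, because $a\ge-\ell$. A weight on the other player is obtained by exchanging $x$ and $y$ and negating $L$. For $s=0$ and $r=1$, condition \eqref{joint} reads
\[
\lambda_{\min}\big(\nabla^2_{xx}L(z)\big)\ge\lambda_{\max}\big(\nabla^2_{yy}L(z)\big).
\]
Convex-concavity asks that zero separate the spectra of these two blocks. Here the separating level may depend on $z$.

Neither condition forces a stationary point to exist, so we add a condition at infinity.

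\begin{Def}
The function $L$ is \emph{$(\alpha,R)$-dissipative}, for $\alpha\ge0$ and $R>0$, if $\ip{G(z)}{z}\ge\alpha\|z\|^2$ whenever $\|z\|\ge R$.
\end{Def}

By Brouwer's theorem, such a function has a stationary point of norm at most $R$. Since
\[
\ip{G(z)}{z}=\ip{F(z^+)}{z^+}+s\|F(z^+)\|^2,
\]
dissipativity follows, with other constants, from the same inequality for $F$. Every positive dominant function is dissipative with some $\alpha>0$.

\section{Preliminaries}\label{sec:prelim}

For $s>0$, the saddle envelope \cite{AW,GLWM} is
\[
\mathcal L_s(x,y)=\min_u\max_v\Big\{L(u,v)+\tfrac1{2s}\|u-x\|^2-\tfrac1{2s}\|v-y\|^2\Big\},
\]
and we set $\mathcal L_0=L$. It is differentiable, with $J\nabla\mathcal L_s=G$ \cite{GLWM}. The next lemma is essentially contained in \cite{GLWM}; we include the short proof.

\begin{Lem}\label{lem:env}
Under Assumption \ref{ass}, the field $G$ is $C^1$ and has the same zeros as $F$. Moreover:
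\begin{enumerate}[label=(\roman*)]
\item The symmetric part of $\nabla G(z)$ is $\diag(\hat A(z^+),\hat B(z^+))$.
\item One may take $\ell=\max\{1/s,\ \rho/(1-s\rho)\}$ if $s>0$, and $\ell=\beta/(1-s\beta)$ if $s\beta<1$.
\item $\|F(z)-G(z)\|\le s\beta\|G(z)\|$. In particular, $\|F(z)\|\le(1+s\beta)\|G(z)\|$.
\end{enumerate}
\end{Lem}

\begin{proof}
The case $s=0$ is immediate, so let $s>0$. If $F(z)=0$ or $G(z)=0$, then $z^+=z$, so the zeros agree. Differentiating $G(z)=(z-z^+)/s$ gives
\[
s\nabla G(z)=I-\big(I+s\nabla F(z^+)\big)^{-1}.
\]
By the Schur complement formula, the diagonal blocks of this inverse are $(I+sA)^{-1}$ and $(I+sB)^{-1}$. The off-diagonal blocks cancel in the symmetric part because $J\nabla G$ is symmetric. This proves (i).

For (ii), let $u=(I+s\nabla F(z^+))v$, so that $s\nabla G(z)u=u-v$. The inequality $\ip uv\ge(1-s\rho)\|v\|^2$ is equivalent to $\|v-cu\|\le c\|u\|$ with $c=1/(2-2s\rho)$. Hence $\|u-v\|\le(|1-c|+c)\|u\|$, which is the first bound. The second follows from $\nabla G=\nabla F(I+s\nabla F)^{-1}$. Part (iii) holds because $\|z-z^+\|=s\|G(z)\|$.
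\end{proof}

\section{Damped EGM and a Chained Method}\label{sec:alg}

We call $\tilde G$ a \emph{$\delta$-accurate direction at $z$} if $\|\tilde G-G(z)\|\le\delta\|G(z)\|$. Let $\chi=(1+s\beta)/(1-s\rho)$.

\begin{Prop}\label{prop:dir}
Let Assumption \ref{ass} hold.
\begin{enumerate}[label=(\Roman*)]
\item The extra-gradient direction $F(z-sF(z))$ is $s^2\beta^2$-accurate.
\item For every $\delta\in(0,1/2]$, a $\delta$-accurate direction can be computed with $O(\chi\log(1/\delta))$ gradient evaluations.
\end{enumerate}
\end{Prop}

\begin{proof}
By Lemma \ref{lem:env}(iii), the point $z-sF(z)$ is within $s^2\beta\|G(z)\|$ of $z^+$. This gives (I).

For (II) we may assume $s>0$. The operator $u\mapsto u+sF(u)-z$ vanishes at $z^+$, is $(1-s\rho)$-strongly monotone, and is $(1+s\beta)$-Lipschitz. EGM with step-size $1/(4+4s\beta)$ therefore multiplies the squared distance to $z^+$ by at most $1-1/(4\chi)$ per iteration \cite{Tseng,MOP}. Started at $z$, it reaches a point $u$ with $\|u-z^+\|\le\delta s\|G(z)\|$ within the stated number of evaluations. Take $\tilde G=(z-u)/s$.
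\end{proof}

\begin{algorithm}[ht]
\caption{Damped EGM}\label{alg:egm}
\begin{algorithmic}[1]
\Require $z_0$, step-sizes $s\ge0$ and $h>0$, accuracy $\delta$
\For{$k=0,1,2,\dots$}
\State Compute a $\delta$-accurate direction $\tilde G_k$ at $z_k$ by option (I) or (II) of Proposition \ref{prop:dir}
\State $z_{k+1}=z_k-h\tilde G_k$
\EndFor
\end{algorithmic}
\end{algorithm}

With option (I) and $h=\lambda s$, Algorithm \ref{alg:egm} is exactly the method \eqref{egm}. With option (II) it is an inexact damped PPM. For $s=0$ it is GDA.

\paragraph{The chained method.}
For joint dominance we first rescale and regularize. Given $0<\epsilon\le\ell R$, put $E=\diag(I_n,\sqrt r\,I_m)$ and
\begin{equation}\label{scale}
\gamma=\frac{\epsilon}{2(1+s\beta)\,r\ell R},\qquad
\bar G(w)=\frac{E\,G(REw)}{r\ell R},\qquad
H(w)=\bar G(w)+\gamma w .
\end{equation}
Let $h=\gamma/14$, and let $S(w)=w-hH(w)$ be one damped step. A \emph{chain} of length $T$ is a list
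\[
(x_0,w_1,\dots,w_T,y_{T+1}),\qquad w_t=(x_t,y_t),
\]
such that
\begin{equation}\label{chain}
(x_{t-1},y_{t+1})=S(w_t)\qquad\text{for }t=1,\dots,T.
\end{equation}
Thus each \emph{cell} $w_t$ takes one step, passes its new $x$ to the left, and passes its new $y$ to the right. We call $(x_T,y_1)$ the \emph{input} of the chain.

Read from left to right, a chain ascends in both variables. A long chain that stays bounded must therefore pass through a nearly stationary point. Algorithm \ref{alg:chain} computes a chain of length $2^j$ by solving its two halves alternately. Its parameters are as follows: $T_*=2^{j_*}$ is the least power of two exceeding $2400\gamma^{-3}$, and
\begin{equation}\label{params}
\theta=\frac{h\gamma}2,\qquad \Lambda=\frac{2^{T_*}}\theta,\qquad \delta_0=\Lambda^{-4j_*-2},\qquad Q=1+\Big\lceil\frac2\theta\log\frac1{\delta_0}\Big\rceil .
\end{equation}

\begin{algorithm}[ht]
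\caption{Chained method}\label{alg:chain}
\begin{algorithmic}[1]
\Function{Chain}{$j;x,y$}
\If{$j=0$}
\State Compute $(x',y')\approx S(x,y)$, evaluating $G$ by option (II) with accuracy $\delta_0/\sqrt r$
\State \Return $(x',(x,y),y')$
\EndIf
\State $\xi\gets0$
\For{$i=0,\dots,Q-1$}
\State $\mathcal C\gets\textsc{Chain}(j-1;\xi,y)$, and $\zeta\gets$ the last entry of $\mathcal C$
\State $\mathcal C'\gets\textsc{Chain}(j-1;x,\zeta)$, and $\xi\gets$ the first entry of $\mathcal C'$
\EndFor
\State \Return $\mathcal C$ without its last entry, followed by $\mathcal C'$ without its first entry
\EndFunction
\State Among the cells $w$ of $\textsc{Chain}(j_*;0,0)$, output the point $REw$ at which $\|F\|$ is smallest
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

\subsection{Convergence Results}

\begin{Thm}\label{thm:pair}
Let $L$ satisfy Assumption \ref{ass} and be $\alpha$-pairwise dominant. Put $\kappa=\sqrt{1+\ell^2/\alpha^2}$, and run Algorithm \ref{alg:egm} with
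\begin{equation}\label{steps}
\delta\le\frac1{4\kappa},\qquad 0<h\le\frac1{8\kappa\ell}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item Either $\|z_k\|\to\infty$ or $\sum_k\|F(z_k)\|^2<\infty$. In particular, the method has no nonconstant periodic orbit.
\item If $L$ is also $(\alpha,R)$-dissipative and $\|z_0\|\le R$, then $\|z_k\|\le2R$ for all $k$, and
\[
\sum_{k=0}^\infty\|G(z_k)\|^2\le\frac{20\kappa\ell R^2}{h}.
\]
With $h=1/(8\kappa\ell)$, it follows that $\min_{k<K}\|F(z_k)\|\le13(1+s\beta)\kappa\ell R/\sqrt K$.
\item In the setting of (ii), suppose that the set $Z$ of stationary points has $N<\infty$ elements. Suppose also that, for some $\mu>0$, $\|G(z)\|\ge\mu\dist(z,Z)$ whenever $\|z\|\le2R$. Put $\eta=2h\mu^2/(3\kappa\ell)$. Then there is a $z^*\in Z$ with
\[
\|z_k-z^*\|=O\big((1-\eta)^{k/2}\big).
\]
Moreover, for every $0<\epsilon\le3\mu R$, the number of indices $k$ with $\|G(z_k)\|>\epsilon$ is at most
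\[
\frac{4N}\eta\Big(1+2\log\frac{3\mu R}\epsilon\Big).
\]
\end{enumerate}
\end{Thm}

\begin{Thm}\label{thm:joint}
Let $L$ satisfy Assumption \ref{ass}, be jointly dominant with weight $r$, and be $(0,R)$-dissipative. For $0<\epsilon\le\ell R$, Algorithm \ref{alg:chain} outputs a point $z$ with $\|F(z)\|\le\epsilon$ after at most
\[
\chi\,\Gamma^{\,C\log\Gamma}\quad\text{gradient evaluations},\qquad \Gamma=\frac{2(1+s\beta)\,r\ell R}{\epsilon},
\]
where $C$ is an absolute constant.
\end{Thm}

A few remarks explain the hypotheses and the limits of these statements.

\begin{Rem}
For the two-gradient method \eqref{egm}, condition \eqref{steps} reads $s^2\beta^2\le1/(4\kappa)$ and $\lambda s\le1/(8\kappa\ell)$. With $\ell=\beta/(1-s\beta)$, the first inequality has the form $s^3\beta^3\lesssim s\alpha$. Up to a constant, this is the restriction imposed in \cite{HLG} under positive dominance. Option (II) removes it and allows every $s<1/\rho$, at a cost of $O(\chi\log(4\kappa))$ gradients per iteration.
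\end{Rem}

\begin{Rem}
Using one $\alpha$ for both dominance and dissipativity is only a convenience, since either constant can be lowered. The extra hypotheses of part (iii) hold, for some $N$ and $\mu$, whenever $\nabla^2L$ is nonsingular at every stationary point. This follows from the inverse function theorem and compactness.
\end{Rem}

\begin{Rem}
Both theorems produce stationary points, which need not be local minimax points. On the subclasses that were already understood, such as positive or one-sided dominance, the specialized rates are better than ours. The bound of Theorem \ref{thm:joint} is quasi-polynomial, and Algorithm \ref{alg:chain} is meant as a complexity result rather than a practical method.
\end{Rem}

\subsection{Proof of Theorem \ref{thm:pair}}

The main step is the construction of the potential. It does not use the minimax structure, so it also applies, for example, to the gradient field of a general-sum game.

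\begin{Prop}[Hidden potential]\label{prop:V}
Let $G:\R^d\to\R^d$ be $C^1$ and $\ell$-Lipschitz, with $d\ge2$. Suppose that at every point the two smallest eigenvalues of the symmetric part of $\nabla G$ sum to at least $2\alpha>0$. Then there are a $C^1$ function $V$ and a continuous field $\Omega$ of skew-symmetric matrices such that
\[
\nabla V=(I+\Omega)G,\qquad \|\Omega\|\le\ell/\alpha .
\]
Consequently,
\begin{equation}\label{Vprops}
\ip{\nabla V}{G}=\|G\|^2\qquad\text{and}\qquad\|\nabla V\|\le\kappa\|G\| .
\end{equation}
\end{Prop}

\begin{proof}
Let $\phi_t$ be the flow of $\dot z=-G(z)$. It is defined for all $t$ and is $C^1$. Fix $z$, and write
\[
G_t=G(\phi_t(z)),\qquad M_t=\nabla G(\phi_t(z)),\qquad D_t=\nabla\phi_t(z).
\]
Then $\dot D_t=-M_tD_t$ and $\dot G_t=-M_tG_t$. Since $D_0=I$, we have $G_t=D_tG(z)$.

\emph{Step 1: definition of $\Omega$.} Let $|u\wedge v|$ be the area of the parallelogram spanned by $u$ and $v$. For linearly independent $u$ and $v$, let $e_1,e_2$ be an orthonormal basis of the span of $D_tu$ and $D_tv$. Differentiating the Gram determinant and applying Ky Fan's minimum principle gives the classical estimate
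\[
\frac{d}{dt}\log|D_tu\wedge D_tv|=-\ip{M_te_1}{e_1}-\ip{M_te_2}{e_2}\le-2\alpha .
\]
Every skew-symmetric matrix $K$ satisfies $|u^TKv|\le\|K\|\,|u\wedge v|$, because $v$ may be replaced by its component orthogonal to $u$. Hence the skew-symmetric matrix $K_t(z)=D_t^T(M_t^T-M_t)D_t$ satisfies
\begin{equation}\label{decay}
\|K_t(z)\|\le2\ell e^{-2\alpha t}\qquad\text{for all }z\text{ and all }t\ge0.
\end{equation}
Thus $\Omega_T=\int_0^TK_t\,dt$ converges uniformly on $\R^d$ as $T\to\infty$. Its limit $\Omega$ is continuous and skew-symmetric, and $\|\Omega\|\le\ell/\alpha$.

\emph{Step 2: a transport identity.} We have
\[
\frac d{dt}\big(D_t^TG_t\big)=-D_t^T(M_t^T+M_t)G_t,\qquad \nabla_z\|G_t\|^2=2D_t^TM_t^TG_t .
\]
The sum of the two right-hand sides is $D_t^T(M_t^T-M_t)G_t=K_tG(z)$. Integrating over $[0,T]$ gives
\begin{equation}\label{transport}
\big(I+\Omega_T(z)\big)G(z)=D_T^TG_T+\nabla_z\int_0^T\|G_t\|^2\,dt .
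\end{equation}

\emph{Step 3: the limit has no circulation.} Let $\Sigma\subset\R^d$ be a flat triangle, and let $e_1,e_2$ be a positively oriented orthonormal basis of its plane. The last term of \eqref{transport} is the gradient of a $C^1$ function, so its circulation around $\partial\Sigma$ is zero. For the other term, Green's theorem gives
\[
\oint_{\partial\Sigma}\ip{G(\phi_T(z))}{\nabla\phi_T(z)\,dz}=\int_\Sigma e_1^TK_T(z)\,e_2 .
\]
Indeed, if $\phi_T$ is replaced by a smooth map, its second derivatives cancel in the curl and leave the integrand shown. Both sides involve only first derivatives of the map, so the identity extends to the $C^1$ map $\phi_T$ by mollification.

By \eqref{decay}, the circulation of $(I+\Omega_T)G$ around $\partial\Sigma$ is at most $2\ell e^{-2\alpha T}\operatorname{area}(\Sigma)$ in absolute value. Letting $T\to\infty$, we see that the continuous field $(I+\Omega)G$ has zero circulation around every triangle. Its line integral along the segment from $0$ to $z$ therefore defines a $C^1$ function $V$ with $\nabla V=(I+\Omega)G$. Finally, $\Omega G$ is orthogonal to $G$, which gives \eqref{Vprops}.
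\end{proof}

We have no Lipschitz bound for $\nabla V$, so the usual descent lemma is not available. The two properties in \eqref{Vprops} are enough to replace it.

\begin{Lem}\label{lem:descent}
In the setting of Proposition \ref{prop:V}, let $\tilde G$ be $\delta$-accurate at $z$, and let \eqref{steps} hold. Then
\[
V(z-h\tilde G)\le V(z)-\frac h3\|G(z)\|^2 .
\]
\end{Lem}

\begin{proof}
Let $g=\|G(z)\|$, and let $u$ lie on the segment from $z$ to $z-h\tilde G$. Since $\|\tilde G\|\le\frac54g$, we have $\|G(u)-G(z)\|\le\frac5{32\kappa}g$. Hence $\|G(u)\|\ge\frac{27}{32}g$ and $\kappa\|\tilde G-G(u)\|\le\frac{13}{32}g$. By \eqref{Vprops},
\begin{align*}
\ip{\nabla V(u)}{\tilde G}&=\|G(u)\|^2+\ip{\nabla V(u)}{\tilde G-G(u)}\\
&\ge\|G(u)\|\big(\|G(u)\|-\kappa\|\tilde G-G(u)\|\big)\ge\frac{27}{32}\cdot\frac{14}{32}\,g^2\ge\frac{g^2}3 .
\end{align*}
Integrating along the segment proves the claim.
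\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
By Lemma \ref{lem:env}(i), Proposition \ref{prop:V} applies. With $V_k=V(z_k)$, Lemma \ref{lem:descent} gives
\begin{equation}\label{decrease}
V_k-V_{k+1}\ge\frac h3\|G(z_k)\|^2 .
\end{equation}

(i) If $\|z_k\|\not\to\infty$, then some subsequence is bounded. The nonincreasing sequence $V_k$ is therefore bounded below. Sum \eqref{decrease} and use Lemma \ref{lem:env}(iii).

(ii) Fix a stationary point $\bar z$. By dissipativity $\|\bar z\|\le R$, so $\|G(z)\|\le\ell(\|z\|+R)$ for all $z$. If $\|z_k\|\ge R$, then, since $\ell/\kappa\le\alpha$,
\[
\|z_{k+1}\|^2-\|z_k\|^2\le-2h\Big(\alpha-2\delta\ell-\frac{25}8h\ell^2\Big)\|z_k\|^2
\le-2h\alpha\Big(1-\frac12-\frac{25}{64}\Big)\|z_k\|^2\le0 .
\]
If $\|z_k\|<R$, then $\|z_{k+1}\|\le R+\frac52h\ell R\le2R$. So every iterate has norm at most $2R$.

Integrating $\|\nabla V(u)\|\le\kappa\ell\|u-\bar z\|$ along a segment gives
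\begin{equation}\label{quad}
|V(z)-V(\bar z)|\le\frac{\kappa\ell}2\|z-\bar z\|^2\qquad\text{for all }z\text{ and every stationary point }\bar z.
\end{equation}
Thus $V_0-V_k\le\frac{13}2\kappa\ell R^2$ for all $k$. Summing \eqref{decrease} gives the first bound, and Lemma \ref{lem:env}(iii) gives the second.

(iii) We have $\mu\le\ell$, so $\eta<1$. Let $\mathcal V=V(Z)$, a set of at most $N$ numbers. Applying \eqref{quad} to the stationary point nearest $z_k$ gives $\dist(V_k,\mathcal V)\le\kappa\ell\|G(z_k)\|^2/(2\mu^2)$. With \eqref{decrease}, this yields
\[
V_k-V_{k+1}\ge\eta\dist(V_k,\mathcal V).
\]
Hence $V_k$ decreases to some $v^*\in\mathcal V$, and $V_{k+1}-v^*\le(1-\eta)(V_k-v^*)$ for all large $k$. By \eqref{decrease}, both $\|G(z_k)\|$ and $\|z_{k+1}-z_k\|$ are $O((1-\eta)^{k/2})$. This proves linear convergence to a stationary point.

For the count, let $v_0=\kappa\ell\epsilon^2/(2\mu^2)$ and $\omega(v)=\max\{v_0,\dist(v,\mathcal V)\}$. If $\|G(z_k)\|>\epsilon$, then $V_k-V_{k+1}\ge\eta\,\omega(V_k)$. Since $\omega$ is $1$-Lipschitz, it is at most $2\omega(V_k)$ on $[V_k-\eta\,\omega(V_k),V_k]$. Therefore
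\[
\int_{V_{k+1}}^{V_k}\frac{dv}{\omega(v)}\ge\frac\eta2
\]
for each such $k$. The intervals $[V_{k+1},V_k]$ do not overlap. By \eqref{quad}, they lie within $W=\frac92\kappa\ell R^2$ of every element of $\mathcal V$. The sum of these integrals is thus at most
\[
N\int_{-W}^W\frac{dv}{\max\{v_0,|v|\}}=2N\Big(1+2\log\frac{3\mu R}\epsilon\Big).
\]
Dividing by $\eta/2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:joint}}

We first record the effect of the rescaling \eqref{scale}. Here $\gamma=1/\Gamma\le1/(2r)$. The field $\bar G$ is $1$-Lipschitz and satisfies $\ip{\bar G(w)}w\ge0$ for $\|w\|\ge1$. Hence $\bar G$ and $H$ each have a zero in the unit ball, $H$ is $2$-Lipschitz, and
\begin{equation}\label{Hfacts}
\|\bar G(w)\|\le1+\|w\|,\qquad \|H(w)\|\le1+2\|w\|,\qquad \ip{H(w)}w\ge\gamma\|w\|^2\ \text{ if }\|w\|\ge1 .
\end{equation}
Also $H=J\nabla f$, where $f(w)=\mathcal L_s(REw)/(r\ell R^2)+\frac\gamma2w^TJw$.

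For $v=(v_x,v_y)$, let $q(v)=\|v_y\|^2-\|v_x\|^2$. The symmetric part of $\nabla\bar G$ is $\diag(\hat A,r\hat B)/(r\ell)$. The function $\tau=(a-rb)/(2r\ell)$ is continuous and takes values in $[-1,1]$. By \eqref{joint}, we have $\ip{\nabla\bar G\,v}v\ge-\tau q(v)$ at every point. Integrating along a segment, for all $w$ and $w'$ there is a $\bar\tau\in[-1,1]$ with
\begin{equation}\label{null}
\ip{H(w)-H(w')}{w-w'}\ge-\bar\tau\,q(w-w')+\gamma\|w-w'\|^2 .
\end{equation}

Given a chain, let $p_t=(x_t,y_{t+1})$ for $0\le t\le T$. This is the pair exchanged between cells $t$ and $t+1$. By \eqref{chain},
\begin{equation}\label{ports}
p_t-p_{t-1}=h\nabla f(w_t),\qquad q(p_t)-q(p_{t-1})=\|S(w_t)\|^2-\|w_t\|^2 .
\end{equation}
We write $\|\cdot\|_\infty$ for the largest Euclidean norm of an entry of a list.

\begin{Lem}\label{lem:chain}
Let $T\le T_*$ be a power of two. For each input $u=(x,y)$ there is a unique chain $\Phi_T(u)$ of length $T$. Let $X_T(u)$ and $Y_T(u)$ be its first and last entries. Then:
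\begin{enumerate}[label=(\roman*)]
\item $Y_T(\cdot,y)$ is $(1-\theta)$-Lipschitz, and $X_T(x,\cdot)$ is $1$-Lipschitz.
\item $\|\Phi_T(u)-\Phi_T(u')\|_\infty\le\Lambda\|u-u'\|$ and $\|\Phi_T(u)\|_\infty\le\Lambda(1+\|u\|)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Consider any two chains of length $T$. Write $\Delta$ for differences between them, and put $q_t=q(\Delta p_t)$. Let $v=\Delta w_t$ and $v'=\Delta S(w_t)$. As in \eqref{ports}, $q_t-q_{t-1}=\|v'\|^2-\|v\|^2$. By \eqref{null},
\[
q_t-q_{t-1}\le2h\bar\tau\,q(v)-2h\gamma\|v\|^2+4h^2\|v\|^2 .
\]
Since $\|v'-v\|\le2h\|v\|$, we also have
\[
|q(v)-q_{t-1}|=\big|\,\|v'_x\|^2-\|v_x\|^2\big|\le5h\|v\|^2 .
\]
Combining these and using $14h=\gamma$, we obtain
\begin{equation}\label{cone}
q_t\le c_tq_{t-1}-2\theta\|\Delta w_t\|^2,\qquad c_t=1+2h\bar\tau\in[\tfrac12,2].
\end{equation}
The factors $c_t$ depend on the two chains, but they are always positive. So \eqref{cone} propagates signs.

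If $\Delta y_1=0$, then $q_0\le0$. Hence all $q_t\le0$, and $q_T\le-2\theta\|\Delta x_T\|^2$. This says that $\|\Delta y_{T+1}\|\le\sqrt{1-2\theta}\,\|\Delta x_T\|\le(1-\theta)\|\Delta x_T\|$. If instead $\Delta x_T=0$, then $q_T\ge0$. Backward induction gives $q_0\ge0$, that is, $\|\Delta x_0\|\le\|\Delta y_1\|$. These are the bounds in (i).

For general inputs, multiply \eqref{cone} by $\pi_t=(c_1\cdots c_t)^{-1}$ and sum:
\[
2\theta\sum_{t=1}^T\pi_t\|\Delta w_t\|^2\le q_0-\pi_Tq_T\le\|\Delta y_1\|^2+\pi_T\|\Delta x_T\|^2 .
\]
Both $1/\pi_t$ and $\pi_T/\pi_t$ are at most $2^T$, so $\|\Delta w_t\|^2\le2^T\|\Delta u\|^2/(2\theta)$. Since $S$ is $2$-Lipschitz, corresponding entries of the two chains differ by at most
\[
2^{T/2}\sqrt{2/\theta}\,\|\Delta u\|\le(\Lambda-1)\|\Delta u\| .
\]
This proves uniqueness and the first bound in (ii). For the second, compare with the constant chain at a zero of $H$ in the unit ball.

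It remains to prove existence, which is clear for $T=1$. Suppose chains of length $T$ exist for all inputs. By (i), the map $\xi\mapsto X_T(x,Y_T(\xi,y))$ is a contraction. Let $\xi^*$ be its fixed point, and let $\zeta^*=Y_T(\xi^*,y)$. Joining $\Phi_T(\xi^*,y)$ to $\Phi_T(x,\zeta^*)$ as in Algorithm \ref{alg:chain} gives a chain of length $2T$ with input $(x,y)$.
\end{proof}

\begin{Lem}\label{lem:slow}
Some cell $w_t$ of $\Phi_{T_*}(0)$ satisfies $\|\bar G(w_t)\|\le3\gamma/2$.
\end{Lem}

\begin{proof}
The input is zero, so $q(p_0)\le0\le q(p_{T_*})$. Call a cell \emph{inner} if $\|w_t\|<1$, and \emph{outer} otherwise. At an outer cell, \eqref{Hfacts} and \eqref{ports} give
\[
q(p_t)-q(p_{t-1})\le-(2h\gamma-9h^2)\|w_t\|^2\le-h\gamma .
\]
So the cells cannot all be outer. Let $t_1$ and $t_2$ be the indices of the first and last inner cells.

At an inner cell, $\|p_{t-1}\|$ and $\|p_t\|$ are at most $1+3h\le2$. Hence $q(p_{t_1-1})\ge-4$ and $q(p_{t_2})\le4$. It follows that
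\[
t_1-1\le\frac4{h\gamma},\qquad T_*-t_2\le\frac4{h\gamma}.
\]

For every $t$, each point of the segment from $p_{t-1}$ to $p_t$ is within $h\|H(w_t)\|$ of $w_t$. By \eqref{ports},
\[
f(p_t)-f(p_{t-1})\ge h(1-2h)\|H(w_t)\|^2\ge\frac h2\|H(w_t)\|^2 .
\]
On the ball of radius $2$ we have $\|\nabla f\|\le5$, so $f(p_{t_2})-f(p_{t_1-1})\le20$. If every cell had $\|H(w_t)\|>\gamma/2$, then $t_2-t_1+1\le160/(h\gamma^2)$. We would get
\[
T_*\le\frac{168}{h\gamma^2}=\frac{2352}{\gamma^3},
\]
contrary to the choice of $T_*$. Thus $\|H(w_t)\|\le\gamma/2$ for some $t$. By \eqref{Hfacts} this cell is inner, and so $\|\bar G(w_t)\|\le3\gamma/2$.
\end{proof}

\begin{Lem}\label{lem:error}
Let $\delta_j=\Lambda^{4j}\delta_0$. For $0\le j\le j_*$ and every $u$,
\[
\|\textnormal{\textsc{Chain}}(j;u)-\Phi_{2^j}(u)\|_\infty\le\delta_j(1+\|u\|).
\]
\end{Lem}

\begin{proof}
For $j=0$, accuracy $\delta_0/\sqrt r$ for $G$ gives an error of at most $\delta_0\|\bar G(u)\|\le\delta_0(1+\|u\|)$ in $\bar G(u)$. The error in $S(u)$ is smaller still.

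Assume the claim for $j-1$. Put $\delta=\delta_{j-1}$, and note that $\delta\le\Lambda^{-2}\le\theta/4$. Fix $u=(x,y)$, and let $U=1+\|u\|$. Let $\xi^*$ and $\zeta^*$ be the values exchanged between the two halves of $\Phi_{2^j}(u)$. By Lemma \ref{lem:chain}(ii), each has norm at most $\Lambda U$.

Let $\xi_i$ and $\zeta_i$ be the arguments of the two recursive calls in pass $i$ of the loop. Put $e_i=\|\xi_i-\xi^*\|$ and $e_i'=\|\zeta_i-\zeta^*\|$. By induction, these calls have errors at most $\delta(2\Lambda U+e_i)$ and $\delta(2\Lambda U+e_i')$. Lemma \ref{lem:chain}(i) then gives
\[
e_i'\le(1-\theta+\delta)e_i+2\delta\Lambda U,\qquad e_{i+1}\le(1+\delta)e_i'+2\delta\Lambda U .
\]
Therefore $e_{i+1}\le(1-\theta/2)e_i+5\delta\Lambda U$. We have $e_0\le\Lambda U$ and $(1-\theta/2)^{Q-1}\le\delta_0\le\delta$. So in the last pass
\[
e_{Q-1}\le\frac{11\delta\Lambda U}\theta,\qquad e'_{Q-1}\le\frac{13\delta\Lambda U}\theta .
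\]
By Lemma \ref{lem:chain}(ii), each half of the returned list differs from the corresponding half of $\Phi_{2^j}(u)$ by at most
\[
(\Lambda+\delta)\frac{13\delta\Lambda U}\theta+2\delta\Lambda U\le\frac{20\Lambda^2}\theta\,\delta U\le\Lambda^4\delta U=\delta_jU. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
We have $\delta_{j_*}=\Lambda^{-2}\le\gamma/2$. By Lemmas \ref{lem:slow} and \ref{lem:error}, some computed cell $w$ has $\|\bar G(w)\|\le2\gamma$. By \eqref{scale} and Lemma \ref{lem:env}(iii),
\[
\|F(REw)\|\le(1+s\beta)\,r\ell R\cdot2\gamma=\epsilon .
\]

The recursion makes $(2Q)^{j_*}$ calls with $j=0$. Each costs $O(\chi\log(\sqrt r/\delta_0))$ gradient evaluations, and the final selection costs $T_*$ more. From \eqref{params} and $r\le\Gamma$,
\[
j_*=O(\log\Gamma),\qquad \log(\sqrt r/\delta_0)=O(\Gamma^3\log\Gamma),\qquad Q=O(\Gamma^5\log\Gamma).
\]
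Since $\Gamma\ge2$, the total is at most $\chi\,\Gamma^{C\log\Gamma}$ for an absolute constant $C$.
\end{proof}

\subsection{Scope and Tightness of the Conditions}

We start with the scalar family used for illustration in \cite{GLWM,HLG},
\begin{equation}\label{family}
L(x,y)=f_1(x)+\bar Axy-f_2(y),\qquad \bar A\ge0,
\end{equation}
where $f_1''$ and $f_2''$ each have range $[-\rho,\beta_0]$ with $\rho,\beta_0>0$. Here $A=f_1''+s\bar A^2/(1+sf_2'')$, and $B$ is given by the symmetric formula. Nonnegative dominance of even one player, for any $s<1/\rho$, therefore requires
\begin{equation}\label{old}
\bar A^2>\rho(\beta_0+\rho).
\end{equation}
On the other hand, $\nu_1+\nu_2$ is the trace of $\nabla F(I+s\nabla F)^{-1}$. At $s=1/(2\rho)$ it equals
\begin{equation}\label{trace}
\nu_1+\nu_2=\frac{(f_1''+\rho)(f_2''+\rho)+\bar A^2-\rho^2}{\rho\,\det(I+s\nabla F)} .
\end{equation}
The denominator is positive and bounded. So at this step-size, pairwise dominance holds exactly when $\bar A>\rho$, however large $\beta_0$ is.

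For the quartic example of \cite{HLG}, continued quadratically outside $[-4,4]$, we have $\rho=20$ and $\beta_0=172$. Condition \eqref{old} needs $\bar A>61.9$, whereas Theorem \ref{thm:pair} with option (II) applies as soon as $\bar A>20$. The next example shows that the difference is not only quantitative.

\begin{Ex}[Several stationary points]
In \eqref{family}, take
\[
f_1(x)=2x^2+5\cos x,\qquad f_2(y)=2y^2-5\cos y,\qquad \bar A=2 .
\]
Then $\rho=1$ and $\beta_0=9$. By \eqref{trace}, $L$ is pairwise dominant at $s=1/2$. It is dissipative with a positive constant, since $\ip{F(z)}z\ge4\|z\|^2-5\sqrt2\|z\|$. Both theorems apply. By \eqref{old}, neither player is dominant for any admissible $s$.

The origin is stationary, and $\det\nabla F(0)=-5$. For small $t\ge0$, the map $F+tI$ has local degree $-1$ at the origin and degree $1$ on a large ball. So it has a zero $z_t\ne0$. Taking $t=0$ and using that $F$ is odd, we find at least three stationary points. The two-sided P\L{} condition fails, because the origin does not minimize $L(\cdot,0)$. The Hessian is singular somewhere, because $\det\nabla F=f_1''f_2''+4$ changes sign.

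The weak Minty condition \eqref{minty} fails for every $\sigma$. If $z^*=0$, it fails at $z_t$ for small $t>0$ with $\sigma t<1$. If $z^*\ne0$, the inverse function theorem gives a point $z=O(t)$ with $F(z)=tz^*$. There the left side of \eqref{minty} is $-t\|z^*\|^2+O(t^2)$, while the right side is $O(t^2)$.
\end{Ex}

\begin{Ex}[Moving directions in any dimension]
Take $s=0$ and
\[
L(x,y)=\tfrac12\|x\|^2+x^TPy-\tfrac12\|y\|^2+\int_0^{\|z\|}t\,\psi(t)\,dt ,
\]
where $P$ is any matrix and $\psi$ is a $C^1$ function that is constant near $0$ and vanishes for large $t$. This $L$ is dissipative. With $t=\|z\|>0$,
\[
\hat A=(1+\psi)I+\frac{\psi'}{t}\,xx^T,\qquad \hat B=(1-\psi)I-\frac{\psi'}{t}\,yy^T .
\]
At most one of the two rank-one terms has a negative eigenvalue. Hence
\[
\nu_1+\nu_2\ge2-2|\psi|-|t\psi'|,\qquad a+b\ge2-|t\psi'| .
\]

If $|\psi|\le1/8$ and $t\psi'$ has range $[-3/2,3/2]$, then $L$ is pairwise dominant. Yet every direction of $\R^n$ is a direction of negative curvature at some point, and every direction of $\R^m$ is a direction of positive curvature at some point.

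Joint dominance needs only $|t\psi'|\le2$. Since $\int^\infty dt/t$ diverges, this lets $\psi$ take arbitrarily large values of both signs. Then $\nabla_{xx}^2L$ is negative definite in some regions, and $\nabla_{yy}^2L$ is positive definite in others.
\end{Ex}

\begin{Ex}[The sum in \eqref{pair} must be positive]
In \eqref{family}, take $f_1(t)=f_2(t)=2t^2+5\cos t$, $\bar A=1$ and $s=1/2$. This problem is dissipative with a positive constant, and $\nu_1+\nu_2\ge0$ everywhere by \eqref{trace}.

The origin is its only stationary point. To see this, write $f_1'(t)=t\varphi(t)$, where $\varphi(t)=4-5\sin(t)/t>-1$ for $t\ne0$. Any other stationary point would have $xy\ne0$, $\varphi(x)=-y/x$ and $\varphi(y)=x/y$. Exactly one of these two values is negative, and since it exceeds $-1$, it belongs to the coordinate of larger modulus. This is impossible, because $\varphi$ is negative exactly on an interval centered at $0$.

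The matrix $\nabla G(0)$ is skew-symmetric with eigenvalues $\pm2i$. So for every $h>0$, the exact step $z\mapsto z-hG(z)$ increases the norm near the origin. For $h<1/\ell$ we also have $\|z-hG(z)\|\ge(1-h\ell)\|z\|$ everywhere. Thus, from every $z_0\ne0$, the iterates stay away from the origin and $\inf_k\|F(z_k)\|>0$. Theorem \ref{thm:pair} therefore does not extend to $\nu_1+\nu_2\ge0$, even with exact directions and arbitrarily small fixed steps. Theorem \ref{thm:joint} still applies to this example.
\end{Ex}

\section{Conclusion}

We have shown that interaction dominance can fail at a point, provided that dominance in other directions at the same point makes up for it. Under pairwise dominance, suitably damped EGM descends a hidden potential. For smooth dissipative problems it then has a dimension-free $O(\epsilon^{-2})$ bound, and it converges linearly when the stationary points are nondegenerate. Under the weaker joint condition, smooth dissipative problems can still be solved with a dimension-free, quasi-polynomial number of gradient evaluations.

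Two questions remain open. We do not know whether joint dominance admits a polynomial bound. We also do not know whether damped EGM can cycle for arbitrarily small steps when $a+b$ is uniformly positive but \eqref{pair} fails.

\end{document}
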